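\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,mathtools}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}

\title[The error bound for piecewise balanced reduction]{A Short Proof and a Correction of the Error Bound for Piecewise Balanced Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Manucci and Unger bounded the output error of piecewise balanced reduction for switched linear systems with zero initial state and positive definite approximate Gramians. Their bound accounts for the neglected singular values, for violated linear matrix inequalities (LMIs), and for the switches. We give a short proof. The gradient of the energy that appears in the bound consists of Galerkin test vectors, so the energy can be differentiated as if nothing had been truncated.

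The resulting estimate has a modified LMI term and needs no sign conditions. It implies the original estimate whenever the largest eigenvalues of the reachability LMI matrices are nonnegative, which the original proof uses tacitly, and whenever all LMIs hold. An example with two states shows that the original form can fail otherwise. We also shorten the proof of the accompanying error certificate for generalized Lyapunov equations, under the same contraction assumption, and remove one of its terms.
\end{abstract}
\maketitle

\section{Introduction}
The object of this note is the \emph{switched linear system} (SLS)
\begin{equation}\label{eq:fom}
\left\{\quad\begin{aligned}
\dot x(t)&=A_{q(t)}x(t)+B_{q(t)}u(t), & x(0)&=0,\\
y(t)&=C_{q(t)}x(t),
\end{aligned}\right.
\end{equation}
with state $x(t)\in\R^n$, input $u(t)\in\R^m$, and output $y(t)\in\R^p$. The switching signal $q$ takes values in $\calJ\coloneqq\{1,\dots,M\}$, is right continuous, and jumps finitely often on bounded intervals.

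For large $n$, one seeks a model of order $r<n$ whose output $\tilde y$ is close to $y$. The \emph{piecewise balanced reduction} (PBR) of Manucci and Unger \cite{ManU26} assigns to each mode its own pair of Gramians, computed approximately from \emph{generalized Lyapunov equations} (GLEs). Each mode is balanced and truncated, and the reduced state is projected at every switch. Their main result \cite[Thm.~4.3]{ManU26} bounds $\|y-\tilde y\|_{L_2}$ even if the computed Gramians violate the \emph{linear matrix inequalities} (LMIs) on which the classical theory rests.

\subsection{Main contributions}
We derive the PBR error bound, for arbitrary positive definite approximate Gramians, from one differentiation; see Lemma~\ref{lem:energy} and Theorem~\ref{thm:pbr}. The bound involves a quadratic energy of two consecutive truncations. The gradient of this energy with respect to either state lies in the test space of that state. Hence both truncations drop out of the derivative, and the calculation takes place with the full system matrices at every level.

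The original statement needs one correction. Its proof multiplies an inequality by the largest eigenvalue of the reachability LMI matrix, and this eigenvalue may be negative. The statement itself can then be false, as we show in Section~\ref{sec:example}. Theorem~\ref{thm:pbr} holds for all signs. It is at least as sharp as the original bound when these eigenvalues are nonnegative, and it coincides with that bound when all LMIs hold; see Corollary~\ref{cor:original}.

The other error bound of \cite{ManU26} certifies the stationary iteration for the GLE when that iteration is a contraction. Theorem~\ref{thm:gle} proves it in a few lines and with one term fewer.

\subsection{Literature review and state of the art}
The error bound for balanced truncation of time-invariant systems is due to Enns \cite{Enn84} and Glover \cite{Glo84}. Time-domain proofs based on the sum and the difference of the full and reduced states were given by Sandberg and Rantzer \cite{SanR04} for time-varying systems, and by Petreczky, Wisniewski, and Leth \cite{PetWL13} for SLS with common Gramians. Redmann \cite{Red20} gives a short version for time-limited balancing, which covers the classical case. Mode-dependent Gramians are treated under a dwell-time condition in \cite{GosPAF18}, and inexact Gramians without switching in \cite{ZhaL24}. The PBR bound is applied to optimal control in \cite{KarMUV26}. We know of no proof of it besides the original one.

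The closest arguments are \cite[App.~B]{ManU26} and \cite[Sec.~2]{Red20}. Both partition the system matrices and derive differential equations for the sum and the difference, linked by an auxiliary signal. They estimate two energies separately, one through a Schur complement, and eliminate the auxiliary signal between the two estimates. They then repeat the argument on the truncated system, which must inherit the hypotheses. The proof below needs no partition of the system matrices, no auxiliary signal, no Schur complement, and no inheritance step.

The energy itself is not new, and it is already part of the statement in \cite{ManU26}. Using it as a single storage function is an idea found in Willems' lectures \cite{Wil02}; see also \cite{BorSF20}. Completing a square and summing over consecutive truncations are likewise classical. Our contribution to the argument is to obtain the cancellation behind these proofs directly from the Galerkin condition, at all levels at once.

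\subsection{Organization of the manuscript}
Section~\ref{sec:prelim} recalls Gramians and balancing. Section~\ref{sec:gle} treats the GLE certificate. Section~\ref{sec:pbr}, which is independent of it, proves the PBR bound. The counterexample is in Section~\ref{sec:example}.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ and $\|\cdot\|_\F$ for the spectral and Frobenius norms, and $\|\cdot\|_{L_2}$ for the norm of $L_2(0,T)$. The largest eigenvalue of a symmetric matrix $X$ is $\lambda_1(X)$, and $[a]_+\coloneqq\max\{a,0\}$.

\section{Preliminaries}\label{sec:prelim}
Following \cite{PonGB20}, the Gramians of an SLS are defined through GLEs of the type
\begin{equation}\label{eq:gle}
AX+XA^\T+\sum_{i=1}^M N_iXN_i^\T+BB^\T=0.
\end{equation}
For the reachability Gramian of mode $j$, PBR takes $A=A_j$, $N_i=A_i-A_j$, and $B=[B_1,\dots,B_M]$. The observability Gramian solves the dual equation. Let $\tilde P_j$ and $\tilde Q_j$ be approximations of these Gramians. We assume only that they are symmetric positive definite, which is also required in \cite[Rem.~4.4]{ManU26}.

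Choose an invertible matrix $V_j$ with
\[
V_j^{-1}\tilde P_jV_j^{-\T}=V_j^\T\tilde Q_jV_j=\Sigma_j,
\]
where $\Sigma_j$ is diagonal with positive, nonincreasing diagonal entries. For instance, if $\tilde P_j=SS^\T$ and $S^\T\tilde Q_jS=U\Sigma_j^2U^\T$ with $S$ square and $U$ orthogonal, then $V_j=SU\Sigma_j^{-1/2}$ is such a matrix. The balanced modes are
\[
\bar A_j\coloneqq V_j^{-1}A_jV_j,\qquad \bar B_j\coloneqq V_j^{-1}B_j,\qquad \bar C_j\coloneqq C_jV_j,
\]
and their LMI matrices are
\begin{equation}\label{eq:M}
\begin{aligned}
M_c(j)&\coloneqq\bar A_j\Sigma_j+\Sigma_j\bar A_j^\T+\bar B_j\bar B_j^\T,\\
M_o(j)&\coloneqq\bar A_j^\T\Sigma_j+\Sigma_j\bar A_j+\bar C_j^\T\bar C_j.
\end{aligned}
\end{equation}
The reachability and observability LMIs are $M_c(j)\preceq0$ and $M_o(j)\preceq0$. We assume neither.

\section{Error certification for GLEs}\label{sec:gle}
On $\R^{n\times n}$ with the Frobenius norm, consider the operators $\calL(X)\coloneqq AX+XA^\T$ and $\calN(X)\coloneqq\sum_iN_iXN_i^\T$. The stationary iteration of \cite{ShaSS16} obtains $X_\ell=Z_\ell Z_\ell^\T$ from $X_{\ell-1}=Z_{\ell-1}Z_{\ell-1}^\T$ by solving a Lyapunov equation up to the residual
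\begin{equation}\label{eq:res}
R_\ell\coloneqq\calL(X_\ell)+\calN(X_{\ell-1})+BB^\T.
\end{equation}
Pad the two factors with zero columns to equal width, and put
\[
\Delta_\ell\coloneqq\|(Z_\ell-Z_{\ell-1})\Lambda_\ell^{1/2}\|_\F+\|(Z_\ell-Z_{\ell-1})\Lambda_{\ell-1}^{1/2}\|_\F,
\qquad \Lambda_i\coloneqq Z_i^\T Z_i.
\]
For the spectral factors used in \cite{ManU26}, $\Lambda_i$ is the diagonal matrix of eigenvalues.

\begin{theorem}[GLE certificate]\label{thm:gle}
Let $A$ be Hurwitz, let $\rho\coloneqq\|\calL^{-1}\calN\|<1$ in the induced norm, and set $\gamma\coloneqq\rho/(1-\rho)$. Then the unique solution $X$ of \eqref{eq:gle} satisfies
\[
\|X-X_\ell\|_2\le\|X-X_\ell\|_\F\le\gamma\Delta_\ell+\frac{(1+\gamma)\|R_\ell\|_\F}{\sigma_{\min}(\calL)}.
\]
\end{theorem}

\begin{proof}
Let $F\coloneqq X_\ell-X$ and $D\coloneqq X_\ell-X_{\ell-1}$. Subtracting \eqref{eq:gle} from \eqref{eq:res} gives $F=\calL^{-1}(R_\ell)+\calL^{-1}\calN(D-F)$, and therefore
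\[
(1-\rho)\|F\|_\F\le\rho\|D\|_\F+\|R_\ell\|_\F/\sigma_{\min}(\calL).
\]
With $Y\coloneqq Z_\ell-Z_{\ell-1}$ we have $D=Z_\ell Y^\T+YZ_{\ell-1}^\T$ and $\|YZ_i^\T\|_\F=\|Y\Lambda_i^{1/2}\|_\F$. Thus $\|D\|_\F\le\Delta_\ell$, and it remains to multiply by $1/(1-\rho)=1+\gamma$.
\end{proof}

This is the usual a posteriori argument for an inexact contraction step. It implies \cite[Thm.~3.6]{ManU26}, whose right-hand side has the additional term $\gamma\|R_{\ell-1}\|_\F/\sigma_{\min}(\calL)$.

\section{The error bound for piecewise constant Gramians}\label{sec:pbr}
Fix a horizon $T>0$, an input $u\in L_2(0,T;\R^m)$, and a switching signal $q$. Let $t_1<\dots<t_K$ be its switching times in $(0,T)$.

\subsection{Piecewise balanced reduction for SLS}
Choose orders $r=s_0<s_1<\dots<s_d=n$ such that, for each $j$ and $k$, the diagonal entries of $\Sigma_j$ in positions $s_{k-1}+1,\dots,s_k$ have a common value $\sigma_k(j)$. Set $\tilde\sigma_k\coloneqq\max_{j\in\calJ}\sigma_k(j)$. The choice $s_k=r+k$ is always possible. If the multiplicities agree across the modes, as assumed in \cite{ManU26}, equal singular values can be grouped and are then counted only once.

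Let $\Pi_k\coloneqq\diag(I_{s_k},0)\in\R^{n\times n}$ and let $\calV_k$ be its range. When its state is padded with zeros, the PBR model of order $s_k$ reads
\begin{equation}\label{eq:rom}
\left\{\quad\begin{aligned}
\dot x_k&=\Pi_k(\bar A_qx_k+\bar B_qu),\qquad x_k(0)=0,\\
x_k(t_i^+)&=\Pi_kV_{q(t_i^+)}^{-1}V_{q(t_i^-)}\,x_k(t_i^-),\\
y_k&=\bar C_qx_k.
\end{aligned}\right.
\end{equation}
Thus $y_0=\tilde y$ is the reduced output, and $y_d=y$ because $x_d=V_q^{-1}x$. The state $x_k$ stays in $\calV_k$ and satisfies, for almost every $t$, the Galerkin condition
\begin{equation}\label{eq:galerkin}
v^\T\dot x_k=v^\T(\bar A_qx_k+\bar B_qu)\qquad\text{for all }v\in\calV_k.
\end{equation}

\subsection{Accuracy of the PBR}
For $k\in\{1,\dots,d\}$ we define three vectors, whose dependence on $k$ is suppressed,
\[
x_o\coloneqq x_k-x_{k-1},\qquad x_c\coloneqq x_k+x_{k-1},\qquad w\coloneqq\sigma_k(q)\Sigma_q^{-1}x_c.
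\]
All three lie in $\calV_k$, since $\Sigma_q$ is diagonal. The energy and the switching term are
\begin{align}
E_k&\coloneqq x_o^\T\Sigma_qx_o+\sigma_k(q)^2\,x_c^\T\Sigma_q^{-1}x_c,\label{eq:E}\\
G_k&\coloneqq E_k(T^-)+\sum_{i=1}^K\bigl(E_k(t_i^-)-E_k(t_i^+)\bigr).\label{eq:G}
\end{align}
For the LMI term, take real numbers $\mu_{o,k}(j)$ and $\mu_{c,k}(j)$, of any sign, with
\begin{equation}\label{eq:mu}
v^\T M_o(j)v\le\mu_{o,k}(j)|v|^2,\qquad v^\T M_c(j)v\le\mu_{c,k}(j)|v|^2\qquad(v\in\calV_k).
\end{equation}
One may use $\lambda_1(M_o(j))$ and $\lambda_1(M_c(j))$, or the largest eigenvalues of the leading $s_k\times s_k$ blocks. Then set
\begin{equation}\label{eq:H}
H_k\coloneqq\int_0^T\bigl(\mu_{o,k}(q)|x_o|^2+\mu_{c,k}(q)|w|^2\bigr)\dt.
\end{equation}

\begin{lemma}\label{lem:energy}
For $k=1,\dots,d$ and almost every $t\in(0,T)$,
\begin{multline}\label{eq:identity}
\dot E_k+|y_k-y_{k-1}|^2+|\bar B_q^\T w-2\sigma_k(q)u|^2\\
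=4\sigma_k(q)^2|u|^2+x_o^\T M_o(q)x_o+w^\T M_c(q)w.
\end{multline}
\end{lemma}

\begin{proof}
We work on an interval without switches, omit the mode, and write $\sigma=\sigma_k(q)$. Differentiating \eqref{eq:E} gives
\[
\tfrac12\dot E_k=(\sigma w+\Sigma x_o)^\T\dot x_k+(\sigma w-\Sigma x_o)^\T\dot x_{k-1}.
\]
Both vectors in parentheses lie in $\calV_k$. The second even lies in $\calV_{k-1}$: in positions $s_{k-1}+1,\dots,s_k$, the matrix $\Sigma$ acts as $\sigma$ and $x_{k-1}$ vanishes, so $w$, $x_c$, and $x_o$ agree there. By \eqref{eq:galerkin}, we may therefore replace $\dot x_k$ by $\bar Ax_k+\bar Bu$ and $\dot x_{k-1}$ by $\bar Ax_{k-1}+\bar Bu$. Using $\sigma x_c=\Sigma w$ and then \eqref{eq:M}, we obtain
\begin{align*}
\dot E_k&=2x_o^\T\Sigma\bar Ax_o+2w^\T\bar A\Sigma w+4\sigma w^\T\bar Bu\\
&=x_o^\T M_ox_o-|\bar Cx_o|^2+w^\T M_cw-|\bar B^\T w-2\sigma u|^2+4\sigma^2|u|^2.
\end{align*}
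Finally, $\bar Cx_o=y_k-y_{k-1}$.
\end{proof}

\begin{theorem}[PBR error bound]\label{thm:pbr}
Let $\tilde P_j$ and $\tilde Q_j$, $j\in\calJ$, be symmetric positive definite. For every switching signal $q$, every $T>0$, and every $u\in L_2(0,T;\R^m)$, the outputs of \eqref{eq:fom} and of the PBR model of order $r$ satisfy
\begin{equation}\label{eq:bound}
\|y-\tilde y\|_{L_2}\le2\|u\|_{L_2}\sum_{k=1}^d\tilde\sigma_k+\sum_{k=1}^d[H_k]_+^{1/2}+\sum_{k=1}^d[-G_k]_+^{1/2}.
\end{equation}
\end{theorem}

\begin{proof}
The energy is absolutely continuous between switches and $E_k(0)=0$, so $\int_0^T\dot E_k\dt=G_k$. Integrate \eqref{eq:identity}, discard the last square on its left-hand side, and apply \eqref{eq:mu} to $x_o$ and $w$. This yields
\[
\|y_k-y_{k-1}\|_{L_2}^2\le4\tilde\sigma_k^2\|u\|_{L_2}^2+H_k-G_k.
\]
Hence $\|y_k-y_{k-1}\|_{L_2}\le2\tilde\sigma_k\|u\|_{L_2}+[H_k]_+^{1/2}+[-G_k]_+^{1/2}$. Since $y-\tilde y=\sum_{k=1}^d(y_k-y_{k-1})$, the triangle inequality gives \eqref{eq:bound}.
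\end{proof}

\begin{remark}
The proof uses neither stability of the modes nor the GLEs. Of the jump rule in \eqref{eq:rom} it uses only that $x_k(t_i^+)\in\calV_k$. If all modes share one pair of Gramians that satisfies the LMIs, take the same $V_j$ for all $j$ and $\mu_{o,k}=\mu_{c,k}=0$. Then $E_k$ is continuous, $G_k\ge0$, and $H_k=0$, so \eqref{eq:bound} becomes the a priori bound of \cite{PetWL13}.
\end{remark}

\subsection{Recovering the original statement}
In our notation, \cite[Thm.~4.3]{ManU26} asserts \eqref{eq:bound} with $H_k$ replaced by
\begin{equation}\label{eq:Horig}
H_k^\circ\coloneqq\int_0^T\bigl(\mu_{o,k}(q)|x_o|^2+\mu_{c,k}(q)|x_c|^2\bigr)\dt,
\end{equation}
where the numbers $\mu$ are the largest eigenvalues of the LMI matrices. Condition \eqref{eq:mu} covers both the full and the truncated matrices. The quantities $G_k$ and $H_k^\circ$ are those denoted there by $\mathcal G_{c,o,q}$ and $\mathcal H_{c,o,q}$, for the consecutive orders $s_k$ and $s_{k-1}$. The switching term is printed there as $-G_k^{1/2}$ times the Heaviside function of $-G_k$. It is active only for negative $G_k$, and we read it as $[-G_k]_+^{1/2}$, which is what the derivation in \cite{ManU26} produces.

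\begin{corollary}\label{cor:original}
In the setting of Theorem~\ref{thm:pbr}, the bound \eqref{eq:bound} holds with $H_k^\circ$ in place of $H_k$ in each of the following cases:
\begin{enumerate}
\item[(i)] $\mu_{c,k}(j)\ge0$ for all $j$ and $k$;
\item[(ii)] $\mu_{c,k}(j)\le0$ and $\mu_{o,k}(j)\le0$ for all $j$ and $k$.
\end{enumerate}
In particular, the original bound always holds if $\lambda_1(M_c(j))$ is replaced by its positive part.
\end{corollary}

\begin{proof}
The first $s_k$ diagonal entries of $\Sigma_j$ are at least $\sigma_k(j)$, and $x_c\in\calV_k$. Thus $|w|\le|x_c|$, which gives $H_k\le H_k^\circ$ in case (i). In case (ii), $[H_k]_+=[H_k^\circ]_+=0$. The last claim follows from (i), because increasing $\mu_{c,k}(j)$ preserves \eqref{eq:mu}.
\end{proof}

Case (i) is the setting in which the original proof works. Indeed, \cite[App.~B]{ManU26} uses the inequality
\[
\lambda_1(M_c)\,x_c^\T\Sigma^{-2}x_c\le\lambda_1(M_c)\,\sigma^{-2}|x_c|^2,
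\]
which is reversed when $\lambda_1(M_c)<0$. The next section shows that no other argument can establish the original form for all signs.

\section{A synthetic example}\label{sec:example}
Take a single mode, $n=m=p=2$, and $r=1$. For $0<\eps\le\frac14$, let
\[
\Sigma=\diag(\eps^{-1},1),\quad A=-\tfrac12I_2,\quad B=(\Sigma-\eps I_2)^{1/2},\quad C=(\Sigma+2\eps I_2)^{1/2}.
\]
The GLEs are ordinary Lyapunov equations, with solutions $P=\Sigma-\eps I_2$ and $Q=\Sigma+2\eps I_2$. The approximations $\tilde P=\tilde Q=\Sigma$ are already balanced and have spectral error at most $2\eps$. They give
\[
d=1,\qquad\tilde\sigma_1=1,\qquad M_c=-\eps I_2,\qquad M_o=2\eps I_2.
\]

Apply the constant input $u=(\sqrt\eps/2,\,1)^\T$ and put $f(t)\coloneqq2(1-\mathrm e^{-t/2})$. The full state is $x_1=fBu$ and the padded reduced state is $x_0=\Pi_0x_1$, so
\[
x_o=f\,\bigl(0,\ \sqrt{1-\eps}\bigr)^\T,\qquad x_c=f\,\bigl(\sqrt{1-\eps^2},\ \sqrt{1-\eps}\bigr)^\T.
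\]
There are no switches, and hence $G_1=E_1(T)\ge0$. Moreover,
\[
H_1^\circ=\int_0^T\bigl(2\eps|x_o|^2-\eps|x_c|^2\bigr)\dt=-\eps^2(1-\eps)\|f\|_{L_2}^2<0.
\]
Both correction terms of the original bound therefore vanish, and it asserts
\[
\frac{\|y-\tilde y\|_{L_2}^2}{4T}\le\frac{\|u\|_{L_2}^2}{T}=1+\frac\eps4.
\]
However, $y-\tilde y=Cx_o$ and $f(t)\to2$. As $T\to\infty$, we thus have
\[
\frac{\|y-\tilde y\|_{L_2}^2}{4T}=(1+2\eps)(1-\eps)\frac{\|f\|_{L_2}^2}{4T}\longrightarrow1+\eps-2\eps^2\ge1+\frac\eps2.
\]
So the bound with \eqref{eq:Horig} fails for all large $T$, although $A$ is Hurwitz and the error in the Gramians can be made arbitrarily small.

\section{Conclusions and perspectives}
For positive definite approximate Gramians, the PBR error bound follows from the Galerkin condition, one completed square, and the triangle inequality. The calculation shows that the reachability LMI matrix acts on the scaled vector $w$ rather than on $x_c$. Keeping $w$ makes the bound valid for all signs, and it loses nothing in the cases covered by the original proof. Like the original estimate, \eqref{eq:bound} depends on the trajectories of all truncations from order $r$ to order $n$. We have not addressed how to evaluate it rigorously at a cost independent of $n$.

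\end{document}
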